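\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Pos}{\mathsf{Pos}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\val}{val}

\title{Complexity of Generic Positivity for Fixed Linear Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a recurrence $U_{n+1}=A(n)U_n$, where $A(n)$ is a matrix of rational functions over a real number field, invertible for all $n\in\mathbb N$. Its order and eigenvalues are arbitrary. We show that positivity of a solution can be decided in time polynomial in the size of $U_0$ and in $1/\delta$, where $\delta$ is the absolute value of a margin that is nonzero for almost all $U_0$. When $\log(1/\delta)$ counts as part of the input size, the problem is in coNP. It is solvable in polynomial time for non-oscillating recurrences, and it is coNP-hard for one recurrence of order~25. For a unique simple dominant eigenvalue with a positive eigenvector, we also bound the length of the certificates of Ibrahim and Salvy.
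\end{abstract}
\maketitle

\section{Introduction}

A real sequence is \emph{P-finite} when it obeys a relation
\[p_d(n)u_{n+d}=p_{d-1}(n)u_{n+d-1}+\dots+p_0(n)u_n\]
with polynomials $p_i$, and \emph{C-finite} when the $p_i$ are constant. Grouping $d$ consecutive terms into a vector gives a special case of
\begin{equation}\label{rec}
U_{n+1}=A(n)U_n,\qquad n\in\mathbb N,
\end{equation}
where $A$ is a $d\times d$ matrix of rational functions. We assume throughout that $A$ is \emph{invertible on $\mathbb N$}: the matrix $A(n)$ is defined and invertible for every $n\in\mathbb N$. In the scalar case, this says that $p_0p_d$ has no root in $\mathbb N$. A solution is \emph{positive} when all entries of all the $U_n$ are $\ge0$. We study the cost of deciding this property.

\begin{example}\label{ex:harm}
Let $H_n=1+\frac12+\dots+\frac1n$ and let $0<\epsilon\le1/4$ be rational. The sequences
\[u_n^\pm=(1-\epsilon H_n)^2\pm\epsilon\]
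satisfy a recurrence of order~3 that does not depend on $\epsilon$: their third divided differences at the nodes $H_n,\dots,H_{n+3}$ vanish. Both tend to $+\infty$, but only $u^+$ is positive. The negative terms of $u^-$ all have index larger than $e^{1/(2\epsilon)-1}$. Thus even the number of digits of such an index can be exponential in the size of the initial conditions.
\end{example}

\medskip
\paragraph{\bf Previous works}
Automatic proofs of positivity by induction go back to Gerhold and Kauers~\cite{GK}, and their termination in low order was studied by Kauers and Pillwein~\cite{KP}. The work closest to ours is that of Ibrahim and Salvy~\cite{IS,IS2}. They assume that $A(n)$ has a finite limit with a unique simple dominant eigenvalue and a positive eigenvector for it. They then decide positivity for $U_0$ outside a hyperplane, by unrolling the recurrence up to an index $N$ where $U_N$ enters an invariant cone. They leave open the problem of bounding $N$, in particular in terms of the distance from $U_0$ to that hyperplane~\cite[\S3.2]{IS}.

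Later work covers some recurrences with several simple dominant eigenvalues~\cite{Ib}, order~2 for almost all initial conditions~\cite{Ke,HK}, and some recurrences of order~3 with a multiple dominant eigenvalue~\cite{Ha}; see also~\cite{Li}. To our knowledge, none of these termination results comes with a bound on the running time. For generating functions with regular singularities, there are analytic methods for positivity and for evaluation at large indices~\cite{DMM,vdH}.

For C-finite sequences, positivity is decidable up to order~5~\cite{OW1} and, by recent work, for simple characteristic roots (see~\cite{HJ} and its references). Robust variants are studied in~\cite{Ne,ABGV}. In particular, Neumann~\cite{Ne} gives an algorithm that stops on almost all real C-finite inputs.

\medskip
\paragraph{\bf Contributions}
We give a quantitative form of the theorem of Ibrahim and Salvy, valid for every fixed $A$ that is invertible on $\mathbb N$. The cost is expressed in terms of the bit size of $U_0$ and of its \emph{depth} $\kappa$, a logarithmic condition number that is finite almost everywhere.

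Positivity is decided in time polynomial in the size and in $2^\kappa$. Non-positivity has proofs that can be checked in time polynomial in the size and in $\kappa$, even when no negative term can be written down in that time. For non-oscillating recurrences, which may have multiple dominant eigenvalues, the whole decision takes time polynomial in the size and in $\kappa$. This cannot hold for all recurrences unless $\mathrm P=\mathrm{NP}$. Finally, under the hypotheses of Ibrahim and Salvy, both $\kappa$ and their index $N$ are at most logarithmic in the inverse of the relative distance to the hyperplane. The constants and exponents in these bounds depend on $A$.

The idea is to view positivity as an infinite system of linear constraints on $U_0$. Up to an error $2^{-k}$, each normalized constraint can be named with $O(k)$ bits and recovered from its name in polynomial time. Small indices serve as their own names. A large index $n$ is replaced by $\log n$ and a point of a compact group. Such groups are used for C-finite sequences by Ouaknine and Worrell~\cite{OW2}. Here we need the group to be filled so quickly that $\log n$ barely moves.

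Section~\ref{sec:back} collects classical tools and Section~\ref{sec:res} states the results. The constraints are analyzed in Section~\ref{sec:net}. The algorithm is given and proved in Section~\ref{sec:algo}, and the lower bound in Section~\ref{sec:hard}.

\section{Background}\label{sec:back}

\subsection{Coefficients and constants}
The entries of $A$ lie in $K(n)$ and those of $U_0$ in $K$, where $K$ is $\mathbb Q$ or a real number field. Time means bit complexity, with $K$ and $A$ fixed. Norms are Euclidean or the associated operator norms.

Except in Sections~\ref{sec:IS} and~\ref{sec:hard}, a \emph{constant}, including one hidden by $O(\cdot)$, depends only on $A$ and can be computed from it. We use freely that real roots of polynomials can be isolated and refined in polynomial time~\cite{BPR}. We also use polynomial-time approximation of elementary functions, and of $\log\Gamma(n)$ for $n$ given in binary~\cite[ch.~4]{BZ}.

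Write $\Phi(n)=A(n-1)\dotsm A(0)$ and let $\ell_{n,i}$ be its $i$th row. This row is nonzero, and the $i$th entry of $U_n$ is $\ell_{n,i}U_0$.

\subsection{Formal solutions}\label{sec:formal}
Fix $i$ and write $\ell_n=\ell_{n,i}$. Let $R_0$ be the $i$th unit row and $R_{j+1}(n)=R_j(n+1)A(n)$, so that $\ell_{n+j}=R_j(n)\Phi(n)$. Let $d'\le d$ be minimal such that $R_{d'}$ is a $K(n)$-linear combination of $R_0,\dots,R_{d'-1}$. The coefficient of $R_0$ is nonzero, since otherwise multiplication by $A(n)^{-1}$ would give a shorter relation. Hence the matrix $Y_n$ with rows $\ell_n,\dots,\ell_{n+d'-1}$ satisfies
\begin{equation}\label{eq:Y}
Y_{n+1}=M(n)Y_n,\qquad \operatorname{rank}Y_n=d',
\end{equation}
for $n$ beyond a constant, with a companion matrix $M\in\mathrm{GL}_{d'}(K(x))$.

\begin{theorem}[Birkhoff~\cite{Bi}, Turrittin~\cite{Tu}; see~\cite{Ba} for algorithms]\label{thm:formal}
Let $M\in\mathrm{GL}_{d'}(K(x))$. There exist an integer $r\ge1$, an invertible matrix $F$ of formal Laurent series in $\tau=x^{-1/r}$ with algebraic coefficients, nilpotent Jordan blocks $N_j$ and functions
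\[h_j(x)=\Gamma(x)^{a_j}\lambda_j^x\exp\Big(\sum_{l=1}^{r-1}b_{jl}x^{l/r}\Big)x^{\alpha_j},\]
with $ra_j\in\mathbb Z$ and algebraic $\lambda_j\ne0$, $b_{jl}$, $\alpha_j$, such that
\[M(x)F(x)=F(x+1)\bigoplus_j\frac{h_j(x+1)}{h_j(x)}\Big(1+\frac1x\Big)^{N_j}.\]
These data, with any number of terms of $F$, can be computed.
\end{theorem}

The column $\phi$ of $F$ that corresponds to the kernel of $N_j$ satisfies $M\phi(x)=\phi(x+1)h_j(x+1)/h_j(x)$. As $M$ is a companion matrix, $\phi$ would vanish if its first entry did. So the first row of $F$ is nonzero in every block. We move a power of $\tau$ between each block of $F$ and $h_j$ so that
\begin{equation}\label{eq:f}
\text{the first row of $F$ is $f+O(\tau)$, where every block $f_j$ of $f$ is nonzero.}
\end{equation}

The growth of $|h_j|$ is governed by the lexicographic order on the tuples
\[(a_j,\ |\lambda_j|,\ \re b_{j,r-1},\dots,\re b_{j,1},\ \re\alpha_j).\]
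We number the blocks so that the first tuple is maximal. A block is \emph{dominant} if its tuple equals the first one, and \emph{leading} if it differs from it at most in the last entry.

\begin{definition}
The matrix $A$ is \emph{non-oscillating} if, for every coordinate $i$ and every leading block $j$, the numbers $\alpha_j$ and $b_{jl}$ are real and $\omega_j=\lambda_j/|\lambda_j|$ is a root of unity.
\end{definition}

This condition is decidable. It allows multiple eigenvalues, logarithms and factors such as $e^{\sqrt n}$, and it does not restrict the blocks that are not leading.

\subsection{Diophantine estimates}\label{sec:dioph}
Let $\mathbb T$ be the unit circle. For $z\in\mathbb T^D$ and $m\in\mathbb Z^D$, with $D$ a finite set, write $z^m=\prod z_j^{m_j}$. Let $\omega\in\mathbb T^D$ and $\beta\in\mathbb R^D$ have algebraic entries. We use four facts.
\begin{enumerate}
\item[(D1)] Bases of the lattices $\{m:\omega^m=1\}$ and $\{m:m\cdot\beta=0\}$ can be computed, by Masser's bound~\cite{Ma} and by linear algebra.
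\item[(D2)] There is a computable $c$ such that, if $H\ge2$ and $\|m\|_\infty\le H$, each of $|\omega^m-1|$ and $|m\cdot\beta|$ is either $0$ or at least $H^{-c}$. These are Baker's theorem~\cite{BW} and Liouville's inequality.
\item[(D3)] The limit points of $(e^{\ii\beta_jt})_j$ as $t\to+\infty$ form the group of those $z$ such that $z^m=1$ whenever $m\cdot\beta=0$ (Kronecker).
\item[(D4)] If $\varphi'$ is monotone on an interval and stays at distance at least $\vartheta>0$ from $2\pi\mathbb Z$, then the sum of $e^{\ii\varphi(n)}$ over the integers of that interval is $O(1/\vartheta)$, with an absolute constant (Kusmin--Landau~\cite[Thm.~2.1]{GrK}).
\end{enumerate}

\section{Complexity of positivity}\label{sec:res}

Let $\nu_{n,i}=\ell_{n,i}/\|\ell_{n,i}\|$. The solution is positive if and only if $\nu_{n,i}U_0\ge0$ for all $n$ and $i$.

\begin{definition}
The \emph{margins} of a vector $U_0\ne0$ are
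\[\mu_k(U_0)=\inf_{n\ge k,\ 1\le i\le d}\ \frac{\nu_{n,i}U_0}{\|U_0\|},\qquad k\in\mathbb N.\]
Its \emph{depth} $\kappa(U_0)$ is the least $k\ge1$ such that either $U_n\not\ge0$ for some $n<k$, or $|\mu_k(U_0)|\ge2^{-k}$. It is infinite if there is no such $k$.
\end{definition}

For a positive solution, $\mu_0$ is the relative distance from $U_0$ to the initial vectors of the non-positive ones. The quantity $\delta$ of the abstract is $|\mu_0|$. For $k\ge1$,
\begin{equation}\label{eq:depth}
|\mu_0(U_0)|\ge2^{-k}\quad\Longrightarrow\quad\kappa(U_0)\le k.
\end{equation}
Indeed, $\mu_k\ge\mu_0$, with equality when $\mu_0<0$ and $U_n\ge0$ for all $n<k$. The depth is finer than $\mu_0$, as it tolerates zeros among the first terms. By~\eqref{eq:depth}, it can be infinite only on the boundary of the convex cone of initial vectors of positive solutions, a set of measure zero.

Let $\Pos(A)$ be the following promise problem: given $U_0\in K^d\setminus\{0\}$ and an integer $k\ge\kappa(U_0)$ written in unary, decide whether the solution is positive.

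\begin{theorem}\label{thm:main}
Let $A\in K(n)^{d\times d}$ be invertible on $\mathbb N$ and let $U_0\in K^d\setminus\{0\}$ have bit size $s$ and depth $\kappa$. Given $A$ and $U_0$, Algorithm~\ref{algo} never answers incorrectly, and it decides positivity whenever $\kappa<\infty$. For every fixed $A$:
\begin{enumerate}
\item[(a)] it runs in time $(s+2^\kappa)^{O(1)}$;
\item[(b)] $\Pos(A)$ is in $\mathrm{coNP}$;
\item[(c)] if $A$ is non-oscillating, the algorithm runs in time $(s+\kappa)^{O(1)}$.
\end{enumerate}
\end{theorem}

Part (b) is optimal.

\begin{theorem}\label{thm:hard}
There is a constant matrix $A\in\mathrm{GL}_{25}(\mathbb Q)$ for which $\Pos(A)$ is $\mathrm{coNP}$-hard.
\end{theorem}

For this matrix, time $(s+\kappa)^{O(1)}$ does not suffice to decide positivity unless $\mathrm P=\mathrm{NP}$. It does not suffice to check positivity certificates of any kind unless $\mathrm{NP}=\mathrm{coNP}$.

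\begin{example}
The recurrence of Example~\ref{ex:harm} has solutions $1,H_n,H_n^2$ and is non-oscillating, with $\|\ell_{n,i}\|=O(1+H_n^2)$. We have $u_n^+\ge\epsilon^3(1+H_n^2)/5$ for all $n$, while $u_n^-\le-3\epsilon/4$ when $H_n$ is nearest to $1/\epsilon$. Both depths are therefore $O(\log(1/\epsilon))$, and both sequences are handled in time polynomial in the bit size of $\epsilon$.
\end{example}

\subsection{Typical initial conditions}
Large depth is rare, with a bound that involves only the order.

\begin{proposition}\label{prop:typ}
For integers $H,k\ge1$, the proportion of vectors in $\{-H,\dots,H\}^d$ that are zero or have depth larger than $k$ is at most $2d^22^{-k}+d/H$.
\end{proposition}
\begin{proof}
Let $m(U)=\min\nu U$, where $\nu$ ranges over the closure of $\{\nu_{n,i}\}$. By~\eqref{eq:depth}, the vectors to be counted satisfy $|m(U)|\le\xi:=2^{-k}H\sqrt d$. For each of them, choose a minimizing $\nu$ and a label $(j,\sigma)$, with $\sigma=\pm1$, such that the $j$th entry of $\sigma\nu$ is at least $d^{-1/2}$.

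Suppose that $U$ has label $(j,\sigma)$ and that $U'=U-t\sigma e_j$ is also counted, where $t>0$ and $e_j$ is the $j$th unit vector. Then
\[-\xi\le m(U')\le\nu U'\le\xi-t/\sqrt d,\]
so $t\le2^{1-k}dH$. Each line parallel to $e_j$ thus carries at most $2^{1-k}dH+1$ vectors with that label, among its $2H+1$ points. Summing over the $2d$ labels gives the bound.
\end{proof}

With Theorem~\ref{thm:main}(a), this gives a statement in which the depth does not appear.

\begin{corollary}
Fix $A$ invertible on $\mathbb N$. For $2d/H\le\epsilon<1$, positivity is decided in time $(\log H+2/\epsilon)^{O(1)}$ for all but a proportion $\epsilon$ of the initial vectors in $\{-H,\dots,H\}^d$.
\end{corollary}

\subsection{A unique simple dominant eigenvalue}\label{sec:IS}
We now take the hypotheses of~\cite{IS}: the matrix $A(n)$ tends to a finite limit whose only eigenvalue of maximal modulus, $\lambda$, is simple and has a unit eigenvector $v>0$. We suppose $d\ge2$, the depth being always~1 when $d=1$. Then $\lambda\ne0$. Let $\lambda'$ be an eigenvalue of second largest modulus.

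By Friedland's theorem~\cite{Fr}, in the form of~\cite[Prop.~4]{IS2}, there are a unit vector $W$ and signs $\varepsilon_n$ such that $\varepsilon_n\Phi(n)/\|\Phi(n)\|\to vW^{\mathsf T}$. The algorithm of~\cite{IS} stops when $W^{\mathsf T}U_0\ne0$. The next result shows that Theorem~\ref{thm:main} covers all these inputs.

\begin{proposition}\label{prop:IS}
Under these hypotheses, let $|\lambda'/\lambda|<\rho<1$ and $\Delta=|W^{\mathsf T}U_0|/\|U_0\|>0$. Then $\kappa(U_0)=O(1+\log(1/\Delta))$, and the algorithm of~\cite{IS} stops at an index
\[N\le\frac{\log(1/\Delta)}{\log(1/\rho)}+O(1).\]
The implied constants depend only on $A$ and $\rho$.
\end{proposition}
\begin{proof}
Suppose first that $\lambda>0$. From $\Phi(n+1)=A(n)\Phi(n)$ it follows that $\varepsilon_n$ is ultimately constant, say~1, and that $\|\Phi(n+1)\|/\|\Phi(n)\|\to\lambda$. As $v>0$, we have $\|\ell_{n,i}\|\sim v_i\|\Phi(n)\|$ and $\nu_{n,i}\to W^{\mathsf T}$.

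The exterior squares $\wedge^2A(n)$ tend to a matrix of spectral radius $|\lambda\lambda'|$. Hence $\|\wedge^2\Phi(n)\|=O(\rho^n\|\Phi(n)\|^2)$. Both $\ell_{n,i}$ and $\ell_{n+1,i}$ are products of a bounded row by $\Phi(n)$, so $\|\nu_{n,i}\wedge\nu_{n+1,i}\|=O(\rho^n)$. These unit vectors have the same limit, so their difference is also $O(\rho^n)$. Summation gives
\[\nu_{n,i}=W^{\mathsf T}+O(\rho^n).\]
Thus $|\mu_k|\ge\Delta/2$ once $\rho^k$ is below a constant times $\Delta$, which bounds the depth.

Moreover, the $i$th entry of $U_n/(\|\Phi(n)\|W^{\mathsf T}U_0)$ is $(v_i+o(1))(1+O(\rho^n/\Delta))$, where the $o(1)$ does not depend on $U_0$. From the announced index on, this vector therefore lies in any prescribed neighborhood of $v$. The algorithm of~\cite{IS} computes, from $A$ alone, a starting index and a cone with $v$ in its interior. It stops at a negative entry, or when a fixed number of consecutive $U_n$ beyond that index lie in the cone. This gives the bound on $N$.

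If $\lambda<0$, apply the same estimates to $-A$. The signs now alternate, so $\mu_k\le-\Delta/2$ and a negative entry appears within the same bound.
\end{proof}

For fixed $A$, these certificates are thus found and checked in time polynomial in $s+\log(1/\Delta)$. The sequences $\lambda'^n-\epsilon\lambda^n$, with $0<\lambda'<\lambda$, show that the bound on $N$ can fail for $\rho<|\lambda'/\lambda|$.

\section{Short names for the constraints}\label{sec:net}

We fix a coordinate $i$, keep the notation of Section~\ref{sec:formal} and write $\nu_n=\nu_{n,i}$. Let $D$ be the set of dominant blocks and $h(x)=|h_1(x)|$ for $x>0$. A subscript $j$ or $D$ selects the corresponding blocks.

\subsection{Asymptotic directions}
Choose a rational $0<\gamma\le1/(4r)$ such that $2\gamma<\re(\alpha_1-\alpha_j)$ for every leading block $j\notin D$. Conjugating by constant diagonal matrices, we may assume $\|N_j\|\le\gamma$; this preserves~\eqref{eq:f}. Put
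\[Z(x)=\bigoplus_j\frac{h_j(x)}{h(x)}x^{N_j},\qquad B(x)=Z(x+1)Z(x)^{-1}=\bigoplus_jg_j(x)\Big(1+\frac1x\Big)^{N_j}.\]
The $g_j$ are convergent power series in $\tau$ with algebraic coefficients.

Let $F_0$ be a truncation of $F$. Set $G=F_0^{-1}F$ and define the convergent series $E$ by
\[B+E=\frac{h(x)}{h(x+1)}F_0(x+1)^{-1}M(x)F_0(x).\]
Theorem~\ref{thm:formal} becomes
\begin{equation}\label{eq:G}
(B+E)G(x)=G(x+1)B.
\end{equation}
So, with $\val$ the valuation in $\tau$, a long enough truncation ensures
\[G=I+O(\tau),\qquad E=O(x^{-3}),\qquad\val E+\val B^{-1}>r.\]
Let $V_n=F_0(n)^{-1}Y_n/h(n)$. By~\eqref{eq:Y},~\eqref{eq:f} and the choice of $\gamma$, there is a constant $n_0\ge3$ such that, for $n\ge n_0$, the matrix $V_n$ has rank $d'$ and
\begin{gather}
V_{n+1}=(B(n)+E(n))V_n,\qquad \ell_n/h(n)=(f+O(n^{-1/r}))V_n,\label{eq:V}\\
\|B(n)\|\le(1+1/n)^\gamma,\qquad\|B_j(n)\|\le(1+1/n)^{-\gamma}\quad(j\notin D).\label{eq:B}
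\end{gather}

\begin{lemma}\label{lem:C}
We have $V_n=O(n^\gamma)$, and there is a matrix $C$ with linearly independent rows such that
\[Z_D(n)^{-1}V_{n,D}=C+O(1/n),\qquad \ell_n/h(n)=f_DZ_D(n)C+O(n^{-\gamma}).\]
\end{lemma}
\begin{proof}
The first bound follows from~\eqref{eq:V},~\eqref{eq:B} and $E(n)=O(n^{-3})$. For $j\notin D$, we then get
\[(n+1)^\gamma\|V_{n+1,j}\|\le n^\gamma\|V_{n,j}\|+O(n^{2\gamma-3}),\]
so that $V_{n,j}=O(n^{-\gamma})$. Since $\|Z_D(n)^{\pm1}\|\le n^\gamma$, consecutive terms of $Z_D(n)^{-1}V_{n,D}$ differ by $O(n^{2\gamma-3})$. This sequence is thus $C+O(n^{2\gamma-2})$ for some $C$. Both displayed estimates follow, using~\eqref{eq:V} and $\gamma\le1/(4r)$.

It remains to find the rank of $C$. Consider the vector solution of the recurrence in~\eqref{eq:V} whose value at $n_1\ge n_0$ is a unit vector $\xi$ supported on the dominant blocks. As $V_{n_1}$ has rank $d'$, this solution is $V_nU$ for some $U\in\mathbb C^d$. It is $O(n^\gamma)$ for $n\ge n_1$, uniformly in $n_1$ and $\xi$. The same summation gives
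\[CU=Z_D(n_1)^{-1}\xi+O(n_1^{2\gamma-2}).\]
The first term has norm at least $n_1^{-\gamma}$. For large $n_1$, the linear map $\xi\mapsto CU$ is therefore injective, hence bijective, and $C$ is onto.
\end{proof}

For $j\in D$, put $\beta_j=\im\alpha_j$ and
\[z_{n,j}=\omega_j^n\exp\Big(\ii\sum_{l=1}^{r-1}\im(b_{jl})\,n^{l/r}\Big),\]
so that $h_j(n)/h(n)=z_{n,j}n^{\ii\beta_j}$. Let $q$ be the largest degree in $t$ of the polynomial rows $f_je^{tN_j}$, $j\in D$. Then
\[P(\sigma,z)=\big(z_j\sigma^qf_je^{N_j/\sigma}\big)_{j\in D}\,C\]
is polynomial in $(\sigma,z)$. On $[0,1]\times\mathbb T^D$, the row that multiplies $C$ never vanishes: this follows from $f_j\neq0$ when $\sigma>0$, and from the choice of $q$ when $\sigma=0$. So $P$ does not vanish there either. Lemma~\ref{lem:C} makes $C$ computable to any precision, hence a positive lower bound for $\|P\|$ can be computed.

It follows that $\psi=\re P/\|P\|$ is Lipschitz on $[0,1]\times\mathbb T^D$, with a computable constant. Lemma~\ref{lem:C} now reads $\ell_n/h(n)=(\log n)^qP(1/\log n,z_nn^{\ii\beta})+O(n^{-\gamma})$, products in $\mathbb T^D$ being taken entrywise. Since $\ell_n$ is real and nonzero, we obtain for $n\ge n_0$
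\begin{equation}\label{eq:psi}
\nu_n=\psi\big(1/\log n,\ z_nn^{\ii\beta}\big)+O(n^{-\gamma}),\qquad h(n)=O(\|\ell_n\|).
\end{equation}

\subsection{Remote terms}
Formula~\eqref{eq:psi} gives $k$ bits only when $n$ is exponential in $k$. Smaller indices are reached by truncating the possibly divergent series $G=\sum G_m\tau^m$. The growth estimate below is of a classical type~\cite{GL}; we prove it because we need it in effective form.

\begin{lemma}\label{lem:gevrey}
For $m\ge2$, we have $\|G_m\|\le m^{O(m)}$, and $G_0,\dots,G_m$ can be computed within $2^{-p}$ in time $(m+p)^{O(1)}$.
\end{lemma}
\begin{proof}
Multiplying~\eqref{eq:G} by $B^{-1}$ on the right gives $\sum_l\tau^l\mathcal L_l(G_l)=0$, where
\[\mathcal L_l(X)=(1+\tau^r)^{-l/r}X-BXB^{-1}-EXB^{-1}.\]
The last term is $O(\tau^{r+1})$. The block $(j,j')$ of $\mathcal L_l(X)$ has valuation at least $v_{jj'}=\min(r,\val(1-g_j/g_{j'}))$. If $v_{jj'}<r$, its coefficient of $\tau^{v_{jj'}}$ is a fixed nonzero multiple of $X_{jj'}$. If $v_{jj'}=r$, this coefficient is $-(l/r)X_{jj'}$ plus a fixed linear function of $X_{jj'}$.

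Divide each block by $\tau^{v_{jj'}}$ and write the result as $\sum_{u\ge0}\tau^u\mathcal L_{l,u}(X)$. For $m$ beyond a constant, $\mathcal L_{m,0}$ is invertible with bounded inverse, and
\begin{equation}\label{eq:Gm}
G_m=-\mathcal L_{m,0}^{-1}\sum_{l<m}\mathcal L_{l,m-l}(G_l).
\end{equation}
For $l\le m$, the factor $(1+\tau^r)^{-l/r}$ is bounded on $|\tau|=1/m$. Cauchy's estimate on this circle gives $\|\mathcal L_{l,u}\|\le m^{u+O(1)}$. Hence $\|G_m\|\le\sum_{l<m}m^{c(m-l)}\|G_l\|$ for a constant $c$. Since $\sum_{l<m}m^{l-m}\le1$, induction yields $\|G_m\|=O(m^{(c+1)m})$.

The first coefficients come from Theorem~\ref{thm:formal} and the others from~\eqref{eq:Gm}, the maps $\mathcal L_{l,u}$ being obtained by power series arithmetic. Rounding errors obey the same inequality and are amplified by at most $m^{O(m)}$. So $p+O(m\log m)$ bits of working precision suffice.
\end{proof}

\begin{lemma}\label{lem:eval}
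For $p\ge1$, let $\widehat G=\sum_{l\le3p}G_l\tau^l$. One can compute an integer $X=(p+1)^{O(1)}$, $X\ge n_0$, such that $\|\widehat G-I\|\le1/3$ for $|x|\ge X$ and
\begin{equation}\label{eq:eval}
V_n=\widehat G(n)Z(n)Z(X)^{-1}\widehat G(X)^{-1}V_X+O(2^{-p}),\qquad X\le n\le2^p.
\end{equation}
The matrix $C$, and any $\nu_n$ with $n\le2^p$, can be computed within $2^{-p}$ in time polynomial in $p$.
\end{lemma}
\begin{proof}
Let $m=3p$. Take a large constant $c$ such that $\|G_l\|\le m^{cl}$ for $l\le m$. Set $\rho=m^{-c}/8$ and $X=\lceil(2/\rho)^r\rceil$. Then $\|\widehat G-I\|\le1/3$ for $|\tau|\le2\rho$.

The shift $x\mapsto x+1$ acts by $\tau\mapsto\tau(1+\tau^r)^{-1/r}$ and sends $|\tau|\le\rho$ into $|\tau|\le2\rho$. So the residual $(B+E)\widehat G(x)-\widehat G(x+1)B$ is holomorphic and $O(1)$ on $|\tau|\le\rho$. By~\eqref{eq:G}, its valuation exceeds $m$. By Schwarz's lemma, it is $O(2^{-m})$ for $x\ge X$.

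Thus $V_n'=\widehat G(n)^{-1}V_n$ satisfies $V'_{n+1}=B(n)V_n'+O(2^{-m}n^\gamma)$ for $n\ge X$. Summing with~\eqref{eq:B} gives $V'_n=Z(n)Z(X)^{-1}V_X'+O(2^{-m}n^{1+\gamma})$, which proves~\eqref{eq:eval}.

For $n\le X$, we compute $Y_n$ exactly. For larger $n$, we evaluate~\eqref{eq:eval} using Lemma~\ref{lem:gevrey}. The scalar factors in $Z(n)Z(X)^{-1}$ have modulus at most~1, and their logarithms are linear combinations of values of $\log\Gamma$, powers and logarithms at $n$ and $X$. The evaluation therefore takes polynomial time.

Finally, replace $p$ by a constant multiple. We obtain $\nu_n$ by normalizing the first row of $F_0(n)V_n$, whose norm is bounded below by~\eqref{eq:psi}. We obtain $C$ from the estimate $Z_D(n)^{-1}V_{n,D}=C+O(1/n)$ at an index $n=2^{O(p)}$.
\end{proof}

\subsection{Phases on short intervals}
Let $\Lambda$ be the lattice of $m\in\mathbb Z^D$ such that $\omega^m=1$ and $\sum_jm_j\im b_{jl}=0$ for all $l$. All the $z_n$ belong to the group
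\[\mathcal G=\{z\in\mathbb T^D: z^m=1\text{ for all }m\in\Lambda\}.\]
Let $\mathcal G'$ be the group attached to $\beta$ in (D3). It contains all the $n^{\ii\beta}$. Both groups are computable by (D1). The next lemma lets us treat $\log n$ and $z_n$ as independent variables.

\begin{lemma}\label{lem:dense}
There is a constant $\eta>0$ such that, for all real $t\ge1$ and all $w\in\mathcal G$, some integer $n\ge e^t$ satisfies
\[\log n-t=O(e^{-\eta t}),\qquad\|z_n-w\|=O(e^{-\eta t}).\]
\end{lemma}
\begin{proof}
We may assume that $T=e^t$ exceeds any given constant. Let $H=\lfloor T^{3\eta}\rfloor$ and let $J$ be the set of integers in $[T,T+T^{1-1/(2r)}]$.

For $m\notin\Lambda$ with $\|m\|_\infty\le H$, we have $z_n^m=e^{\ii\varphi(n)}$, where
\[\varphi(x)=\theta x+\sum_{l=1}^{r-1}b_lx^{l/r},\qquad\theta=\arg\omega^m\in(-\pi,\pi],\qquad b_l=\sum_jm_j\im b_{jl}.\]
These coefficients are not all zero. By (D2), the nonzero ones have modulus between $H^{-c}$ and $H^c$ for a constant $c$. We choose $\eta$ so that $3\eta(2c+d)<1/(2r)$.

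On $[T,2T]$, the nonzero term of highest exponent in $\varphi'$ dominates the others, their ratio being $O(H^{2c}T^{-1/r})$. The same holds for $\varphi''$, unless it is zero. Hence $\varphi'$ is monotone, $|\varphi'|\le4$ and $1/|\varphi'|=O(H^cT^{1-1/r})$. By (D4), the mean of $z_n^m$ over $J$ is $O(H^cT^{-1/(2r)})$.

We now use a kernel that is classical in proofs of Kronecker's theorem (see, e.g.,~\cite[Lemma~2.1]{HJ}):
\[\mathcal K(z)=\prod_{j\in D}\Big(1-\frac{|z_j-w_j|^2}4\Big)^H=\prod_{j\in D}\Big|\frac{1+z_j\overline w_j}2\Big|^{2H}=\sum_{\|m\|_\infty\le H}c_m\overline w^mz^m.\]
Here $c_m\ge0$, $\sum c_m=1$ and $c_0\ge(2H+1)^{-d}$. For $m\in\Lambda$, we have $\overline w^mz_n^m=1$. So the mean of $\mathcal K(z_n)$ over $J$ is at least
\[(2H+1)^{-d}-O(H^cT^{-1/(2r)})\ge\tfrac12(2H+1)^{-d}.\]
For some $n\in J$, each factor of $\mathcal K(z_n)$ is at least this large. It follows that $|z_{n,j}-w_j|^2=O(\log H/H)=O(T^{-2\eta})$ for all $j$. Also $\log n-t\le T^{-1/(2r)}\le T^{-\eta}$.
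\end{proof}

\subsection{The names}
\begin{proposition}\label{prop:net}
For every $k\ge1$, there is a family of rational rows $y_w$, indexed by the binary words $w$ of some length $O(k)$, with the following properties. Each $y_w$ is computable from $(k,w)$ in time polynomial in $k$. The Hausdorff distance between $\{y_w\}$ and $\{\nu_{n,i}:n\ge k,\ 1\le i\le d\}$ is at most $2^{-k}/8$.
\end{proposition}
\begin{proof}
It is enough to treat one coordinate and take a union. Let $\epsilon=2^{-k}/c$, with an integer constant $c$ fixed at the end. Choose an integer $L=O(k)$ such that $e^L\ge\max(k,n_0)$ and $e^{-\gamma L},e^{-\eta L}\le\epsilon$.

By the Smith normal form, each of $\mathcal G,\mathcal G'$ is the image under a monomial map of a product of circles and finite cyclic groups. Subdividing the circles gives $\epsilon$-dense subsets $\mathcal G_\epsilon,\mathcal G'_\epsilon$ whose points are described by $O(k)$ bits. Consider the rows
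\begin{enumerate}
\item[(i)] $\nu_n$, for $k\le n\le4^L$;
\item[(ii)] $\psi(1/t,ze^{\ii\beta t})$, for $t\in\epsilon\mathbb Z\cap[L,L+1/\epsilon]$ and $z\in\mathcal G_\epsilon$;
\item[(iii)] $\psi(0,zz')$, for $z\in\mathcal G_\epsilon$ and $z'\in\mathcal G'_\epsilon$.
\end{enumerate}
Each has a name of $O(k)$ bits, and unused words are assigned to $\nu_k$. By Lemma~\ref{lem:eval}, a rational approximation $y_w$ within $\epsilon$ is computable in polynomial time.

Let $n>4^L$. By~\eqref{eq:psi} and the Lipschitz property of $\psi$, the row $\nu_n$ is within $O(\epsilon)$ of a row of type (ii) if $\log n\le L+1/\epsilon$, and of a row of type (iii) otherwise.

Conversely, let $t\ge L$ be real and $z\in\mathcal G$. Lemma~\ref{lem:dense} and~\eqref{eq:psi} give $n\ge k$ such that
\begin{equation}\label{eq:conv}
\nu_n=\psi(1/t,ze^{\ii\beta t})+O(\epsilon).
\end{equation}
This handles type (ii). For type (iii), use (D3) to let $t\to\infty$ with $e^{\ii\beta t}\to z'$. The constants in these $O(\epsilon)$ do not depend on $c$, so a large enough $c$ gives the required distance.
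\end{proof}

\section{Algorithm and proof}\label{sec:algo}

\begin{algorithm}[ht]
\KwIn{$A\in K(n)^{d\times d}$ invertible on $\mathbb N$, and $U_0\in K^d\setminus\{0\}$}
\KwOut{Positive or Non-positive}
For each coordinate, compute the data and constants of Section~\ref{sec:net}\;
\For{$k=1,2,\dots$}{
\lIf{$U_{k-1}\not\ge0$}{\KwRet Non-positive}
Compute $\widetilde U\in\mathbb Q^d$ of size $O(k)$ within $2^{-k}/8$ of $U_0/\|U_0\|$\;
Compute $\widetilde\mu$ within $2^{-k}/4$ of $\inf_{n\ge k,\,i}\nu_{n,i}\widetilde U$\;
\lIf{$\widetilde\mu\ge2^{-k-1}$}{\KwRet Positive}
\lIf{$\widetilde\mu\le-2^{-k-1}$}{\KwRet Non-positive}
}
\caption{\textsf{PositivityByMargins}}\label{algo}
\end{algorithm}

\subsection{Correctness and parts (a), (b)}
At stage $k$, we have $|\widetilde\mu-\mu_k|\le\frac38\,2^{-k}<2^{-k-1}$. So Step~6 answers only if $\mu_k>0$, and $U_0,\dots,U_{k-1}$ have already been found nonnegative. Step~7 answers only if $\mu_k<0$. All answers are therefore correct. If $|\mu_k|\ge2^{-k}$, one of these two tests succeeds. Hence the algorithm stops at stage $\kappa$ at the latest.

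Step~1 does not depend on $U_0$, and Steps~3 and~4 take time $(s+k)^{O(1)}$. Since $\|\widetilde U\|\le2$, Proposition~\ref{prop:net} allows us to take $\widetilde\mu=\min_wy_w\widetilde U$ in Step~5. This costs $2^{O(k)}$ and proves~(a).

A certificate of non-positivity is a stage $k$ at which $U_{k-1}\not\ge0$, or a pair $(k,w)$ such that $y_w\widetilde U\le-2^{-k-1}$. By the above, positive solutions have no certificate, and non-positive ones have one with $k\le\kappa$. It is checked in time $(s+k)^{O(1)}$, which proves~(b).

\subsection{Non-oscillating recurrences}
To prove (c), we perform Step~5 in time polynomial in $k$ when $A$ is non-oscillating. Fix a coordinate and take $\epsilon$ and $L$ as in Proposition~\ref{prop:net}. Since its constant $c$ can be increased, an error $O(\epsilon)$ is sufficient.

Here $\beta=0$ and $\mathcal G$ is finite. By~\eqref{eq:psi} and~\eqref{eq:conv}, the infimum to be computed is, within $O(\epsilon)$, the smaller of
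\begin{equation}\label{eq:two}
\min_{z\in\mathcal G,\ 0\le\sigma\le1/L}\psi(\sigma,z)\widetilde U\qquad\text{and}\qquad\min_{k\le n\le4^L}\nu_n\widetilde U.
\end{equation}

Both minima reduce to root isolation. Indeed, if $S(x)$ is a nonzero row of polynomials over $\mathbb Q(\ii)$, then $\re S(x)\widetilde U/\|S(x)\|$ has the form $a/\sqrt b$ on the real line, with $a,b\in\mathbb Q[x]$. It is monotone between the real roots of $b$ and of $2a'b-ab'$, the latter polynomial being ignored if it is zero. On a segment or a finite arithmetic progression where $b\ne0$, its minimum is thus attained at an end, at one of these roots, or at a point of the progression next to one of them.

For the first minimum in~\eqref{eq:two}, we apply this to an approximation of $P(\cdot,z)$ within $\epsilon$, for each $z\in\mathcal G$. The resulting function is Lipschitz, so it is enough to know the roots within $\epsilon$.

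For the second one, we use Lemma~\ref{lem:eval} with $p=2L$. Multiplying~\eqref{eq:eval} by the first row of $F_0(n)$ gives $\ell_n/h(n)$ within $O(\epsilon)$. A block that is not leading contributes
\[O\big(n^\gamma\exp(-c'(n^{1/r}-X^{1/r}))\big)\]
for a constant $c'>0$. This is $O(\epsilon)$ for $n\ge X'$, with some $X'>2X$ that is polynomial in $k$. The indices below $X'$ are examined one by one.

Split the remaining indices into residue classes modulo a common order of the $\omega_j$ of the leading blocks. On one class, each leading block of $Z(n)Z(X)^{-1}$ is a fixed root of unity times $(n/X)^{\alpha_j-\alpha_1+N_j}$, where $\alpha_j-\alpha_1\le0$. The total contribution of these blocks is thus the value at $x=n$ of an explicit function that is holomorphic and $O(|x|^\gamma)$ on $\re x>X$.

Cover $[X',4^L]$ by $O(k)$ intervals $[y,2y]$ with $X'\le y\le4^L$. The disk of center $3y/2$ and radius $y$ lies in that half-plane. By Cauchy's estimate, the Taylor polynomial of degree $O(k)$ at $3y/2$ approximates the function within $\epsilon$ on $[y,2y]$. Its coefficients are approximated in polynomial time by power series arithmetic and Lemma~\ref{lem:gevrey}.

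On each interval and each class, we obtain a row $S$ of polynomials over $\mathbb Q(\ii)$ with $S(n)=\ell_n/h(n)+O(\epsilon)$. The second part of~\eqref{eq:psi} gives $S(n)\ne0$ and $\nu_n=\re S(n)/\|S(n)\|+O(\epsilon)$ there. Root isolation then yields the minimum in polynomial time. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{A hard recurrence}\label{sec:hard}

We prove Theorem~\ref{thm:hard}. All constants in this section are absolute. The number $\zeta=(3+4\ii)/5=e^{2\pi\ii\vartheta}$ is not an algebraic integer, so $\vartheta$ is irrational. Let $A$ be the companion matrix of
\[\prod_{|j|\le4}(T-\zeta^j)^{5-|j|}\in\mathbb Q[T],\]
which has degree~25. Every polynomial of total degree at most~4 in $n$, $\re\zeta^n$ and $\im\zeta^n$ satisfies this recurrence, and $\|A^n\|=O((n+1)^4)$.

\subsection{The source problem}
Given positive integers $a,b,c$ in binary, it is NP-complete to decide whether $x^2\equiv a\pmod b$ has a solution with $0<x<c$. This is a theorem of Manders and Adleman~\cite{MA}; see~\cite[Problem AN1]{GJ}. We reduce $a$ so that $0\le a<b$. As in the hardness proof for quartic optimization in two integer variables~\cite{DHKW}, we encode the problem in a polynomial:
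\[Q(x,y)=c^2(x^2-a-by)^2+x(x-c),\qquad S=b+c^2.\]
On $\mathbb R^2$, we have $Q\ge-c^2/4$. If the instance has no solution, then $Q\ge0$ on $\mathbb Z^2$. If it has one, then $Q(X,Y)\le-1$ for some integers $0\le X,Y\le S$.

\subsection{Two integers in one index}
Let $p/q$ and $p'/q'$ be consecutive convergents of $\vartheta$ with $q<c_0S^7\le q'$, where $c_0$ is a large constant. The errors $e=q\vartheta-p$ and $e'=q'\vartheta-p'$ are less than $1/q'$ in absolute value, and $\sigma=qe'-q'e=\pm1$. By (D2), $|e|\ge q^{-O(1)}$. Hence $q'=S^{O(1)}$, and these convergents are computable in polynomial time.

For $n\in\mathbb N$, let $m$ be the integer nearest to $n\vartheta$ and $\epsilon_n=n\vartheta-m$. Then $(n,m)=X_n(q,p)+Y_n(q',p')$, with the integers
\[X_n=\sigma(e'n-q'\epsilon_n),\qquad Y_n=\sigma(q\epsilon_n-en).\]
In these two formulas, replace $\epsilon_n$ by $\im\zeta^n/(2\pi)$. Then round the coefficients of $n$ and $\im\zeta^n$ to multiples of $q'^{-3}$, with error at most $q'^{-3}$. This gives rational sequences $x_n,y_n$ such that
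\begin{equation}\label{eq:xy}
|x_n-X_n|+|y_n-Y_n|=O\big(q'|\epsilon_n|^3+(n+1)q'^{-3}\big).
\end{equation}
Define
\[w_n=\Big(\frac{q'}{100S}\Big)^2(1-\re\zeta^n)+\Big(\frac n{8Sq'}\Big)^4,\qquad u_n=Q(x_n,y_n)+w_n+\frac12.\]
The sequence $(u_n)$ satisfies the recurrence. Its initial vector $U_0\in\mathbb Q^{25}$ has size $O(\log S)$ and is computed in polynomial time.

\subsection{Sign and depth}
If $w_n\ge c^2$, then $u_n\ge\frac12+\frac34w_n$. Suppose instead that $w_n<c^2$. Since
\[8\epsilon_n^2\le1-\re\zeta^n\le2\pi^2\epsilon_n^2,\]
we get $\epsilon_n=O(S^2/q')$ and $n=O(S^2q')$. So $X_n,Y_n=O(S^2)$, and the error in~\eqref{eq:xy} is $O(S^6/q'^2)$. The gradient of $Q$ is $O(S^7)$ at points of norm $O(S^2)$. For large enough $c_0$, it follows that
\begin{equation}\label{eq:Q}
w_n<c^2\quad\Longrightarrow\quad|Q(x_n,y_n)-Q(X_n,Y_n)|\le1/8.
\end{equation}

If the instance has no solution, then for all $n$,
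\[u_n\ge\tfrac38+\tfrac34w_n\ge S^{-O(1)}(n+1)^4.\]
The sequence is positive and $\mu_0(U_0)\ge S^{-O(1)}$.

Otherwise, take $(X,Y)$ as above and $n=Xq+Yq'\le2Sq'$. Since $|Xe+Ye'|\le2S/q'<1/2$, we have $\epsilon_n=Xe+Ye'$ and $(X_n,Y_n)=(X,Y)$. Then $w_n\le8\pi^2/10^4+4^{-4}<1/8$, and~\eqref{eq:Q} gives $u_n\le-1/4$. As $n=S^{O(1)}$, we obtain $\mu_0(U_0)\le-S^{-O(1)}$.

In both cases,~\eqref{eq:depth} gives $\kappa(U_0)=O(\log S)$. We have thus reduced the complement of an NP-complete problem to $\Pos(A)$ in polynomial time, within the promise.\qed

\section{Conclusion and future works}
For a fixed recurrence that is invertible on $\mathbb N$, positivity is in coNP once the depth is counted in the input size, and this bound is attained. Oscillation among the leading formal solutions is the only possible obstacle to polynomial time. It would be interesting to determine which oscillating recurrences are hard.

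Three limitations remain. The exponents in our bounds are computable from $A$, but we have not estimated them in terms of its size, and the algorithm has not been implemented. The general algorithm proves positivity by a rigorous computation and does not return an invariant cone. Finally, we say nothing about positive solutions of infinite depth. In order~2, deciding positivity for all initial conditions is already tied to the minimality problem~\cite{Ke}.

\end{document}
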